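# The Worst Ordering for Streamwise Regression: Sharp Limits on Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Streamwise regression, the search step of VIF regression, tests each predictor once. We determine what it can guarantee for *every* ordering of the predictors. We assume an $n\times p$ standard Gaussian design with $p\ge n$, unit noise variance, bounded $\|\beta\|_2$, and $k$ nonzero coefficients, all much larger than $\sqrt{(\log p)/n}$. With a Bonferroni-type threshold, a variable is found under every ordering if its coefficient exceeds $\|\beta\|_1/\sqrt{2\pi n}$ by a fixed factor, and the constant is sharp. When $k\gg\sqrt n$, the worst ordering omits signal of squared norm $(2/\pi+o(1))\|\beta\|_1^2/n$. A second pass recovers all omitted variables if the smallest coefficient is much larger than $\|\beta\|_1^2/n$. If it is much smaller, some ordering hides a variable in every pass. The bad orderings depend on the data; under any fixed ordering, one pass selects exactly the true model with high probability.

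KEY WORDS: Variable selection; streamwise regression; adversarial ordering; Gaussian comparison; random walk.

## 1 INTRODUCTION

Streamwise regression (Zhou et al. 2006) builds a linear model by testing each candidate against the variables selected so far. Combined with a fast approximate $t$-ratio, it becomes the VIF regression algorithm of Lin, Foster, and Ungar (2011). Its speed comes from making only one pass, and so its output depends on the order of the candidates.

The stability theorem of Lin et al. holds for every order. It says that a variable which is significant in all submodels will be selected. When $p\ge n$, however, no variable meets this condition, because a nearly saturated submodel leaves too few degrees of freedom. We ask how far a guarantee that holds for every order can be extended.

We consider the model
$$\mathbf y=\mathbf X\beta+\boldsymbol\varepsilon, \tag{1}$$
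where the entries of the $n\times p$ matrix $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ and of $\boldsymbol\varepsilon$ are independent $N(0,1)$. The vector $\beta\ne0$ is deterministic and has support $S$. Variables in $S$ are *true*, and the others are *null*. Write
$$k=|S|,\qquad b=\min_{j\in S}|\beta_j|,\qquad L=\|\beta\|_1,\qquad \ell=\log p .$$
Throughout the paper, $n\to\infty$ and
$$p\ge n,\qquad \|\beta\|_2=O(1),\qquad nb^2/\ell\to\infty. \tag{2}$$
It follows that $k\ell=o(n)$ and $L^2=O(k)$.

For a model $M$, let $P_M$ project onto the span of its columns, and let $\mathbf r_M=P_M^\perp\mathbf y$. The $t$-ratio of $j\notin M$, with the variance estimated under the null as in Lin et al., is
$$t_j(M)=\sqrt{n-|M|}\,\frac{\langle\mathbf x_j,\mathbf r_M\rangle}{\|P_M^\perp\mathbf x_j\|\,\|\mathbf r_M\|}.$$

A *rule* has two thresholds $0<\lambda_-\le\lambda_+=O(\ell)$. It starts from the empty model, accepts a candidate if $t^2>\lambda_+$, and discards it if $t^2\le\lambda_-$. Between the thresholds it may act arbitrarily. Accepted variables are never removed. The band accommodates $t$-ratios that are computed only up to a constant factor. It also accommodates $\alpha$-investing rules (Foster and Stine 2008) whose levels stay between $p^{-O(1)}$ and a cap $\alpha<1$.

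A rule is *strict* if $\lambda_-\ge(2+\eta)\ell$ for a fixed $\eta>0$. This is a slightly inflated Bonferroni or RIC threshold (Foster and George 1994). Our upper bounds are for strict rules. The one-pass lower bounds hold more generally.

For a strict rule and $k$ coefficients of equal size with $\|\beta\|_2\asymp1$, our results read as follows. Here $\delta>0$ is fixed.

| Sparsity | Behavior under the worst ordering |
|---|---|
| $k\le(1-\delta)\sqrt{2\pi n}$ | One pass finds every true variable. |
| $k\ge(1+\delta)\sqrt{2\pi n}$ | One pass misses a true variable. |
| $k\gg\sqrt n$ | One pass misses $(2/\pi+o(1))k^2/n$ true variables. |
| $k\ll n^{2/3}$ | Two passes find every true variable. |
| $k\gg n^{2/3}$ | A true variable is missed in every pass. |

For strict rules, the one-pass examples can be built from $\mathbf X$ and $\beta$ without seeing the noise. They are ordinary fixed-design problems in which the columns of a Gaussian matrix have been permuted. Permuting columns preserves restricted isometry constants, incoherence, and variance inflation factors. Hence no condition of this kind that Gaussian designs satisfy can give a better guarantee.

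### 1.1 Related Work

Fletcher, Rangan, and Goyal (2012) analyzed a one-pass thresholded version of orthogonal matching pursuit on Gaussian designs, with the order fixed in advance. Our baseline in Section 2.2 is a result of that kind. Analyses of greedy selection based on mutual incoherence (Tropp 2004; Cai and Wang 2011) do not depend on the order, but on Gaussian designs they need $k=O(\sqrt{n/\ell})$. Rauhut (2008) showed that greedy methods can fail when the signal is chosen after the matrix is seen. In our setting the signal is fixed and only the order is chosen.

Elenberg et al. (2017) proved that no small-memory streaming algorithm has a constant approximation ratio for weakly submodular maximization under the worst order. Their hard instance is a specially constructed set function, and their positive result assumes a random order. Johnson, Stine, and Foster (2015) obtained approximation guarantees from $O(\log n)$ passes with decreasing thresholds. None of these papers determines the worst-order behavior of streamwise regression on a random design.

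The range of a $t$-ratio over submodels is the subject of extreme bounds analysis (Leamer 1983). Selecting variables by their chance correlations in order to create a bias is an old idea; see Freedman (1983), Blum and Hardt (2015), and Fan, Shao, and Zhou (2018). Our constructions start from this idea.

### 1.2 Our Approach

A true variable that has not yet arrived is still part of the residual. Its chance correlation with the current candidate shifts the candidate's $t$-ratio. Suppose that we wish to hide $m$ variables. Placing another variable after the $\tau$th of them makes it shift exactly the first $\tau$ tests. Its best position is therefore the maximizer of a random walk. The constant $2/\pi$ is the square of the expected maximum of Brownian motion on $[0,1]$.

The same mechanism can push null variables into the model. These variables never leave, and they can mask a true variable permanently.

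Section 2 develops uniform bounds on $t$-ratios and false selections. Section 3 bounds the signal that any ordering can hide, and Section 4 constructs matching orderings. Section 5 gives the one-pass theorems. Section 6 treats repeated passes.

## 2 $t$-RATIOS ON A GAUSSIAN DESIGN

### 2.1 Notation and Tools

We write "whp" for "with probability tending to one". The letters $c$ and $C$ denote positive constants, and unmarked vector norms are Euclidean. We use four standard facts (Boucheron, Lugosi, and Massart 2013; Vershynin 2018).

- A $\chi^2_d$ variable exceeds $2d+3x$ with probability at most $e^{-x}$.
- If $d=o(n)$, all singular values of an $n\times d$ standard Gaussian matrix are $(1+o(1))\sqrt n$ whp.
- *Concentration.* A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sigma x$ with probability at most $e^{-x^2/2}$.
- *Sudakov–Fernique.* If centered Gaussian processes on a finite set satisfy $E(U_s-U_t)^2\le E(V_s-V_t)^2$ for all $s,t$, then $E\max U\le E\max V$.

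For independent standard normals $g_a$ and $\mathbf c\in\mathbb R^m$, define
$$\Gamma(\mathbf c)=E\max_{0\le\tau\le m}\sum_{a\le\tau}c_ag_a .$$
These partial sums are a Brownian motion sampled at finitely many times in $[0,\|\mathbf c\|^2]$. The reflection principle and dominated convergence give
$$\Gamma(\mathbf c)\le\sqrt{2/\pi}\,\|\mathbf c\|,\qquad \lim_{m\to\infty}\Gamma(\mathbf 1_m)/\sqrt m=\sqrt{2/\pi}. \tag{3}$$
For $m=1$, we have $\Gamma(c)=|c|/\sqrt{2\pi}$.

Finally, put
$$\mathbf w_M=\sum_{i\in S\setminus M}\beta_i\mathbf x_i+\boldsymbol\varepsilon,\qquad Z_j(M)=\frac{\langle\mathbf x_j,\mathbf r_M\rangle}{\|\mathbf r_M\|},$$
so that $\mathbf r_M=P_M^\perp\mathbf w_M$.

**Proposition 1.** *Whp, every model $M$ and every $j\notin M$ satisfy*
$$\|P_M\mathbf x_j\|^2+\|P_M\mathbf w_M\|^2+\|P_M\boldsymbol\varepsilon\|^2\le C\{k+(|M\setminus S|+1)\ell\}. \tag{4}$$
*Moreover, whp and uniformly over models with $O(k)$ variables,*
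$$\|P_M^\perp\mathbf x_j\|\sim\sqrt n,\qquad \|\mathbf r_M\|\sim\|\mathbf w_M\|\sim\sqrt{n(1+\|\beta_{S\setminus M}\|^2)},\qquad t_j(M)=(1+o(1))Z_j(M).$$

*Proof.* For fixed $M$, each of $\mathbf x_j,\mathbf w_M,\boldsymbol\varepsilon$ is an isotropic Gaussian vector with bounded variance, independent of $\mathbf X_M$. There are at most $2^kp^{f+1}$ pairs $(M,j)$ with $|M\setminus S|=f$. The $\chi^2$ bound with $x=k+2(f+1)\ell$, summed over all pairs, proves (4).

Whp, all columns have norm $(1+o(1))\sqrt n$, and all singular values of $(\mathbf X_S,\boldsymbol\varepsilon)$ are $(1+o(1))\sqrt n$. The remaining claims follow from (4) and $k\ell=o(n)$. □

### 2.2 Acceptance of True Variables

Our orderings will inspect most true columns in only a few directions. Such columns remain significant.

**Proposition 2.** *Fix $I\subset S$. Let $\mathcal G$ be generated by the columns outside $I$, the noise, and any independent auxiliary variables. Let $U$ be a $\mathcal G$-measurable subspace of bounded dimension. For each $i\in I$, consider at most $p$ models $M\not\ni i$ of size $O(k)$, each determined by $\mathcal G$ and $P_U\mathbf X_I$. Whp, all these pairs satisfy $t_i(M)^2\ge cnb^2>\lambda_+$.*

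*Proof.* We have
$$\langle\mathbf x_i,\mathbf r_M\rangle=\beta_i\|P_M^\perp\mathbf x_i\|^2+\langle\mathbf x_i,P_M^\perp\mathbf w_{M\cup\{i\}}\rangle .$$
Condition on $\mathcal G$, on $P_U\mathbf x_i$, and on the other columns. This determines $P_M^\perp\mathbf w_{M\cup\{i\}}$, while $P_U^\perp\mathbf x_i$ remains standard Gaussian on $U^\perp$.

A union bound shows that whp all the second terms are at most
$$(\|P_U\mathbf x_i\|+C\sqrt\ell)\,\|\mathbf w_{M\cup\{i\}}\|=O(\sqrt{n\ell})=o(nb)$$
in absolute value. Proposition 1 completes the proof. □

Under a deterministic ordering, therefore, a strict rule selects exactly $S$ whp. Indeed, Proposition 2 with $U=\{0\}$ covers the true variables. Each null variable, tested against the true variables preceding it, has $Z_j\sim N(0,1)$, and whp all these scores are at most $\sqrt{2\ell}$ in absolute value.

### 2.3 False Selections

**Proposition 3.** *For a strict rule there is a constant $K$ such that, whp, at most $KL^2/\ell$ null variables are accepted, under every ordering and any number of passes.*

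*Proof.* Put $f=\lfloor KL^2/\ell\rfloor+1$, and suppose that $f$ null variables are accepted. Then there are distinct null indices $j_1,\dots,j_f$, signs $s_a$, and a chain $A_1\subset\dots\subset A_f\subset S$ with the following property. Writing $M_a=A_a\cup\{j_1,\dots,j_{a-1}\}$ and $\hat{\mathbf w}_A=\mathbf w_A/\|\mathbf w_A\|$,
$$\sum_as_a\langle\mathbf x_{j_a},\hat{\mathbf w}_{A_a}\rangle-\sum_as_a\langle\mathbf x_{j_a},P_{M_a}\hat{\mathbf w}_{A_a}\rangle\ge(1-o(1))f\sqrt{(2+\eta)\ell}. \tag{5}$$
The number of such configurations is at most $e^H$, where $H=k\log(f+1)+f\log(2p)$.

For a fixed configuration, the second sum is a martingale with conditionally Gaussian increments. By (4), we may truncate their conditional variances at $\nu=C(k+\ell)/n$. A union bound shows that this sum is uniformly $O(\sqrt{f\nu H})$. Since
$$k^2\ell/n\le L^2\ell/(nb^2)=o(L^2)\qquad\text{and}\qquad k\ell=o(n),$$
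we have $\nu H=o(f\ell)$. The second sum is thus $o(f\sqrt\ell)$.

For the first sum, condition on $(\mathbf X_S,\boldsymbol\varepsilon)$ and fix the null indices and signs. Let $D$ be its maximum over chains. The singular value bound gives
$$\|\hat{\mathbf w}_A-\hat{\mathbf w}_{A'}\|\le3\|\beta_{A\triangle A'}\|.$$
For each $i$, the set $\{a:i\notin A_a\}$ is an initial segment. Sudakov–Fernique therefore gives
$$ED\le3E\max_{\text{chains}}\sum_a\sum_{i\in S\setminus A_a}\beta_ig_{ai}=3L\,\Gamma(\mathbf 1_f)\le3L\sqrt f,$$
where the $g_{ai}$ are independent standard normals.

The function $D$ is $\sqrt f$-Lipschitz. By concentration and a union bound over $(2p)^f$ choices, whp every such maximum is at most
$$3L\sqrt f+f\sqrt{(2+\eta/2)\ell}.$$
Since $L\sqrt f\le f\sqrt{\ell/K}$, this contradicts (5) when $K$ is large. □

## 3 THE SIGNAL THAT AN ORDERING CAN HIDE

**Proposition 4.** *For a strict rule, the following holds whp, uniformly over orderings. If $J=(j_1,\dots,j_m)$ is any nonempty list of true variables discarded in the first pass, in order of arrival, then*
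$$\|\beta_J\|\le\left\{\frac{\Gamma(\beta_J)}{\|\beta_J\|}+o(1)\right\}\frac L{\sqrt n}. \tag{6}$$

*Proof.* Let $M_a$ be the model against which $j_a$ is tested. These models are nested and disjoint from $J$. By Proposition 3, each contains $O(k/\ell)$ null variables. The number of possible configurations $(J,M_1,\dots,M_m)$ is $e^{O(k\ell)}$.

Put $\gamma=\|\beta_J\|$, $\mathbf v=\mathbf X_J\beta_J$, and $\mathbf w'_a=\mathbf w_{M_a\cup J}$. Each $j_a$ was discarded, so $|\langle\mathbf x_{j_a},\mathbf r_{M_a}\rangle|=O(\sqrt{n\ell})$. As $\|\beta_J\|_1\le\gamma^2/b$,
$$\sum_a\beta_{j_a}\langle\mathbf x_{j_a},\mathbf r_{M_a}\rangle=o(n\gamma^2). \tag{7}$$
Since $\mathbf r_{M_a}=P_{M_a}^\perp(\mathbf v+\mathbf w'_a)$, the left side equals $\|\mathbf v\|^2+R_1-R_2-R_3$, where
$$R_1=\sum_a\beta_{j_a}\langle\mathbf x_{j_a},\mathbf w'_a\rangle,\qquad R_2=\sum_a\beta_{j_a}\langle\mathbf x_{j_a},P_{M_a}\mathbf w'_a\rangle,$$
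$$R_3=\Big\langle\sum_a\beta_{j_a}P_{M_a}\mathbf x_{j_a},\ P_{M_m}\mathbf v\Big\rangle .$$
Uniformly in $J$, we have $\|\mathbf v\|^2=(1+o(1))n\gamma^2$. We bound the other terms in turn.

*The term $R_1$.* Every chain of models satisfies $-R_1\le D_J$, where
$$D_J=-\langle\mathbf v,\boldsymbol\varepsilon\rangle+\sum_{i\in S\setminus J}\ \max_{0\le\tau\le m}\Big\{-\beta_i\sum_{a\le\tau}\beta_{j_a}\langle\mathbf x_{j_a},\mathbf x_i\rangle\Big\}.$$
Condition on $\mathbf X_J$, and let $s$ be its operator norm. Sudakov–Fernique, applied to each summand, gives $ED_J\le sL\Gamma(\beta_J)$. As a function of the remaining columns and the noise, $D_J$ is $Cs\gamma$-Lipschitz.

There are at most $p^m$ lists of length $m$, and whp $s\le(1+o(1))\sqrt n$ for all of them. Concentration gives, uniformly,
$$D_J\le(1+o(1))\sqrt n\,L\Gamma(\beta_J)+C\gamma\sqrt{nm\ell}.$$
The last term is $o(n\gamma^2)$ because $\gamma\ge b\sqrt m$.

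*The term $R_2$.* Fix a configuration and condition on everything except $\mathbf X_J$. Then $R_2$ is centered Gaussian with variance at most $\gamma^2\max_a\|P_{M_a\cup J}\mathbf w'_a\|^2$. By (4), this is at most $C\gamma^2(k+\ell)$. The union bound over configurations yields
$$|R_2|\le C\gamma\,(k\sqrt\ell+\ell\sqrt k).$$
Now $k\sqrt\ell\le L\sqrt\ell/b=o(L\sqrt n)$ and $\ell\sqrt k=o(\sqrt{n\ell})=o(n\gamma)$. Hence $|R_2|=o(\sqrt nL\gamma+n\gamma^2)$.

*The term $R_3$.* Fix a configuration and condition on $\mathbf X_{M_m}$. Both vectors in $R_3$ are centered Gaussian with covariance at most $\gamma^2P_{M_m}$. By the $\chi^2$ bound, their norms are uniformly $O(\gamma\sqrt{k\ell})$. Hence $|R_3|=o(n\gamma^2)$.

Substituting into (7) gives
$$(1-o(1))n\gamma^2\le(1+o(1))\sqrt nL\Gamma(\beta_J)+o(\sqrt nL\gamma),$$
which implies (6). □

## 4 HIDING VARIABLES WITH A RANDOM WALK

Fix an integer $B\ge1$. Let $\tau\in\{0,\dots,B\}$ maximize the partial sums of independent standard normals $g_1,\dots,g_B$, and set
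$$d_a=E[g_a\mathbf 1\{\tau\ge a\}].$$
The indicator is nondecreasing and nonconstant in $g_a$, so $d_a>0$. Also $\sum_ad_a=\Gamma(\mathbf 1_B)$. By Cauchy–Schwarz and (3),
$$\sum_ad_a^2\ge\Gamma(\mathbf 1_B)^2/B\longrightarrow2/\pi\qquad(B\to\infty). \tag{8}$$

Let $J_1,\dots,J_B$ be disjoint, nonempty, deterministic subsets of $S$, called *blocks*. Let $J$ be their union, $I=S\setminus J$, and $\gamma_a=\|\beta_{J_a}\|$. Suppose that the ratios $\gamma_a/\gamma_{a'}$ are bounded and that
$$\theta_a:=\frac{\sqrt n\,\gamma_a}{d_a\|\beta_I\|_1}\le1\qquad\text{for all }a. \tag{9}$$

**The Hiding Procedure**

1. Put $\mathbf u_a=\mathbf X_{J_a}\beta_{J_a}/\gamma_a$. Let $\mathbf e_1,\dots,\mathbf e_B$ be the Gram–Schmidt basis of their span $U$.
2. For $i\in I$, put $\xi_{ai}=\operatorname{sgn}(\beta_i)\langle\mathbf e_a,\mathbf x_i\rangle$. With independent auxiliary standard normals $\zeta_{ai}$, set
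$$g_{ai}=-\theta_a\xi_{ai}+\sqrt{1-\theta_a^2}\,\zeta_{ai}.$$
3. Let $\tau_i$ maximize the partial sums of $g_{1i},\dots,g_{Bi}$, and put $I_a=\{i\in I:\tau_i=a\}$.
4. Present $I_0,J_1,I_1,J_2,\dots,J_B,I_B$, followed by the null variables. Within each set, order by index.

Write $M_a=I_0\cup\dots\cup I_{a-1}$. The next proposition shows that the variables of $J_a$ look like null variables when tested against $M_a$.

**Proposition 5.** *Whp, every $i\in I$ has $t^2>\lambda_+$ against the members of $I$ that precede it. For $j\in J_a$,*
$$Z_j(M_a)=G_j+(\beta_j/\gamma_a)T_a, \tag{10}$$
*where $(G_j)_{j\in J_a}$ is centered Gaussian with covariance $\mathbf I-\beta_{J_a}\beta_{J_a}'/\gamma_a^2$, and $T_a=O_P(1+k\gamma_a/\sqrt n)$. If $B=1$, then $T_1=O_P(1)$.*

*Proof.* The first claim is Proposition 2.

The vectors $\mathbf x_j-(\beta_j/\gamma_a)\mathbf u_a$, for $j\in J_a$, are jointly independent of $(\mathbf u_1,\dots,\mathbf u_B,\mathbf X_I,\boldsymbol\varepsilon,\zeta)$. These latter variables determine $\mathbf r=\mathbf r_{M_a}$. This proves (10) with $T_a=\langle\mathbf u_a,\mathbf r\rangle/\|\mathbf r\|$.

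The $\mathbf u_s$ are independent standard Gaussian vectors, so $\|\mathbf u_s-\sqrt n\,\mathbf e_s\|=O_P(1)$. Since $\|\mathbf r\|\asymp\sqrt n$, it suffices to bound $\langle\mathbf e_a,\mathbf r\rangle$. Write
$$\mathbf w=\mathbf w_{M_a}=\sum_s\gamma_s\mathbf u_s+\sum_{i\in I:\,\tau_i\ge a}\beta_i\mathbf x_i+\boldsymbol\varepsilon .$$
The $g_{si}$ are independent standard normals, and $E[\xi_{si}\mid g_{1i},\dots,g_{Bi}]=-\theta_sg_{si}$. Chebyshev's inequality and $\|\beta\|=O(1)$ give
$$\langle\mathbf e_s,\mathbf w\rangle=\sqrt n\,\gamma_s-\theta_s\|\beta_I\|_1E[g_s\mathbf 1\{\tau\ge a\}]+O_P(1).$$
For $s=a$, the first two terms cancel by (9). Thus
$$\langle\mathbf e_a,\mathbf w\rangle=O_P(1),\qquad \|P_U\mathbf w\|=O_P(\sqrt n\,\gamma_a).$$
When $B=1$, the second bound improves to $O_P(1)$.

It remains to bound
$$\langle\mathbf e_a,P_{M_a}\mathbf w\rangle=\langle P_{M_a}\mathbf e_a,P_U^\perp\mathbf w\rangle+\langle P_{M_a}\mathbf e_a,P_{M_a}P_U\mathbf w\rangle .$$
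Each $\mathbf e_s$ is independent of $\mathbf X_I$, so $\|P_{M_a}\mathbf e_s\|\le\|P_I\mathbf e_s\|=O_P(\sqrt{k/n})$. The second term is therefore $O_P(k/n)\|P_U\mathbf w\|$.

Given $\mathbf X_J$, $P_U\mathbf X_I$, $\zeta$, and $\mathbf X_{M_a}$, the vector $P_U^\perp\mathbf w$ is centered Gaussian with covariance at most $C\mathbf I$. The first term is therefore $O_P(\sqrt{k/n})$. Both bounds on $T_a$ follow. □

## 5 STABILITY OF ONE PASS

We first identify the variables that are safe under every ordering.

**Theorem 1.** *Assume (1) and (2), and fix $\delta\in(0,1)$.*

*(1) For a strict rule, whp every variable with $|\beta_j|\ge(1+\delta)L/\sqrt{2\pi n}$ is accepted in the first pass under every ordering.*

*(2) Consider any rule with $\lambda_-\to\infty$, and any given $j\in S$ with $|\beta_j|\le(1-\delta)L/\sqrt{2\pi n}$. There is an ordering, determined by $\mathbf X$ and $\beta$, under which the first pass discards $j$ whp.*

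*Proof.* (1) Apply Proposition 4 to lists of length one.

(2) Take $B=1$ and $J_1=\{j\}$. Then $d_1=1/\sqrt{2\pi}$ and $\|\beta_I\|_1\sim L$, so (9) holds for large $n$. By Proposition 5, whp $j$ is tested against $M_1$, and $Z_j(M_1)=O_P(1)$. It is therefore discarded whp. The ordering does not use $\boldsymbol\varepsilon$, and by Fubini's theorem we may fix the auxiliary variables. □

We next determine the total omitted signal. Let $\hat M$ be the model after one pass, and define
$$\text{Loss}=\|\beta_{S\setminus\hat M}\|^2 .$$
This is the excess prediction error of the best linear predictor that uses only the selected variables.

**Theorem 2.** *Assume (1) and (2).*

*(1) For a strict rule, whp every ordering satisfies*
$$\text{Loss}\le\left(\frac2\pi+o(1)\right)\frac{L^2}n .$$

*(2) Suppose that $k/\sqrt n\to\infty$. For any rule, put $\alpha=P(\chi_1^2>\lambda_-)$. Whp, some ordering satisfies*
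$$\text{Loss}\ge\left(\frac{2(1-\alpha)}\pi-o(1)\right)\frac{L^2}n .$$
*For a strict rule, $\alpha\to0$ and the ordering can be determined by $\mathbf X$ and $\beta$.*

*Proof.* (1) Apply Proposition 4 to the list of all discarded true variables, and use (3).

(2) Fix $B$ and $\delta\in(0,1)$. Each of the $\lceil k/2\rceil$ smallest nonzero coefficients satisfies
$$|\beta_j|\le2L/k=o(L/\sqrt n)\qquad\text{and}\qquad|\beta_j|=O(k^{-1/2}). \tag{11}$$
Fill each block $J_a$ from these variables until $\gamma_a$ first reaches $(1-\delta)d_aL/\sqrt n$. This uses $O(1+L^2/(nb^2))=o(k)$ variables. By (11),
$$\gamma_a\sim(1-\delta)d_aL/\sqrt n,\qquad \|\beta_J\|_1=o(L).$$
So (9) holds for large $n$.

By (11) again, the last term of (10) is uniformly $o_P(1)$. Also, $(G_j)_{j\in J_a}$ can be coupled with independent standard normals $G'_j$ so that $\max_j|G_j-G'_j|=o_P(1)$. To do so, project the vector $(G'_j)$ orthogonally to $\beta_{J_a}$.

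The weights $\beta_j^2/\gamma_a^2$ tend to zero uniformly. By Chebyshev's inequality, the variables of $J_a$ with $t_j(M_a)^2\le\lambda_-$ carry a fraction $1-\alpha-o_P(1)$ of $\gamma_a^2$.

Move all other members of $J$ to the end of the stream. By induction along the ordering, whp every member of $I$ is accepted, and every remaining member of $J_a$ is tested against $M_a$ and discarded. Hence
$$\text{Loss}\ge(1-\alpha-o_P(1))(1-\delta)^2\frac{L^2}n\sum_ad_a^2 .$$
Since $B$ and $\delta$ are arbitrary, (8) gives the stated bound.

Finally, whp $\max_{j\in J}|G_j|\le\sqrt{2\ell}$. For a strict rule, no variable needs to be moved, and the ordering does not use the noise. □

Interleaving is what gives the sharp constant. The construction with a single block hides only $L^2/(2\pi n)$, one quarter of the maximum.

## 6 REPEATED PASSES

Suppose now that we keep the selected model and scan the remaining candidates again. This repairs the omissions only above a second threshold.

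**Theorem 3.** *Assume (1) and (2), and consider a strict rule.*

*(1) If $L^2=o(nb)$, then whp two passes select every true variable, whatever orderings they use.*

*(2) If $nb=o(L^2)$, then whp there is an ordering of the first pass, depending on $\mathbf X$, $\beta$, and $\boldsymbol\varepsilon$, such that a true variable is never selected. This holds for any number of further passes in any orderings.*

### 6.1 Proof of Part (1)

Let $A_1$ be the set of true variables missed in the first pass. By Theorem 2, $\|\beta_{A_1}\|^2\le L^2/n$. Therefore
$$\|\beta_{A_1}\|_1\le\frac{L^2}{nb}=o(1),\qquad |A_1|\ell\le\frac{L^2\ell}{nb^2}=o(L^2).$$
In the second pass, each $j\in A_1$ is tested against a model $M=(S\setminus A)\cup F$. Here $j\in A\subset A_1$, and $F$ is a set of null variables with $|F|\ell\le KL^2$.

Let $\mathbf g$ be either $\boldsymbol\varepsilon$ or a column $\mathbf x_i$ with $i\in A\setminus\{j\}$. Accordingly, let $R=S\setminus\{j\}$ or $R=S\setminus\{i,j\}$. Then
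$$P_M^\perp=P_R^\perp+(P_R-P_{S\setminus A})-(P_M-P_{S\setminus A}).$$
For fixed indices, these three projections are independent of $(\mathbf x_j,\mathbf g)$.

The first contributes $O(\sqrt{n\ell})$ to $\langle\mathbf x_j,P_M^\perp\mathbf g\rangle$, uniformly over the at most $p^2$ choices of $(j,\mathbf g)$. The other two have ranks at most $|A|$ and $|F|$. By Cauchy–Schwarz, the $\chi^2$ bound, and a union bound over all indices, they contribute $O((|A|+|F|+1)\ell)$. Thus
$$|\langle\mathbf x_j,P_M^\perp\mathbf g\rangle|=O(\sqrt{n\ell}+L^2)=o(nb).$$
It follows that
$$\langle\mathbf x_j,\mathbf r_M\rangle=(1+o(1))n\beta_j+(1+\|\beta_A\|_1)\,o(nb).$$
So $t_j(M)^2\ge cnb^2>\lambda_+$, and $j$ is accepted. □

### 6.2 Proof of Part (2)

Choose $j$ with $|\beta_j|=b$. By symmetry, assume that $\beta_j=b$. Put
$$I=S\setminus\{j\},\qquad \kappa=\sqrt\ell/2,\qquad N=\lceil2nb/\kappa^2\rceil .$$
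Assumption (2) and $nb=o(L^2)$ give
$$N\to\infty,\qquad N\ell=o(L^2),\qquad N\ell=o(k),\qquad b\to0. \tag{12}$$
Moreover, $(nb)^3=o(k)\cdot O(n^2/k)$, so $N=o(n^{2/3})$.

*Construction.* Let $\mathbf e_1,\mathbf e_2$ be the Gram–Schmidt basis of $U=\operatorname{span}(\mathbf x_j,\boldsymbol\varepsilon)$. A null column has both $U$-coordinates in $[\kappa,2\kappa]$ with probability $p^{-1/4+o(1)}$. Since $p\ge n$ and $k=o(n)$, whp at least $N$ columns do so. Call the first $N$ of them $\mathbf z_1,\dots,\mathbf z_N$, and let $F_q$ index the first $q$ of these.

Condition on $\mathbf x_j$, $\boldsymbol\varepsilon$, and the $U$-coordinates of all null columns. The vectors $\mathbf g_q=P_U^\perp\mathbf z_q$ are independent standard Gaussians on $U^\perp$. Add independent auxiliary copies $\mathbf g_{N+1},\dots,\mathbf g_{2N}$, and put
$$\mathbf v_q=\sum_{s=q}^{2N}\mathbf g_s,\qquad \mathbf v=\mathbf v_1,\qquad I_0=\{i\in I:\beta_i\langle\mathbf x_i,\mathbf v\rangle<0\}.$$
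For an integer $Q\le N$ chosen below, use the ordering
$$I_0,\quad \mathbf z_1,\dots,\mathbf z_Q,\quad I\setminus I_0,\quad j,\quad\text{all other null variables}. \tag{13}$$

*Step 1: the members of $I$ are significant.* Apply Proposition 2 with the subspace spanned by $\mathbf v$. Whp, for every $Q\le N$, each $i\in I$ has $t^2>\lambda_+$ against all its predecessors in (13).

*Step 2: the $\mathbf z_q$ are significant.* Let $\mathbf w=\mathbf w_{I_0}$ and $M_q=I_0\cup F_{q-1}$. Since $\mathbf v\perp U$, Chebyshev's inequality gives, whp,
$$\langle\mathbf v,\mathbf w\rangle=\sum_{i\in I}(\beta_i\langle\mathbf x_i,\mathbf v\rangle)_+\sim\frac{L\|\mathbf v\|}{\sqrt{2\pi}}\ge cL\sqrt{Nn}.$$

The vector $\mathbf w$ depends on the $\mathbf g_s$ only through $\mathbf v$. Given $\mathbf v$ and $\mathbf X_I$, each $\mathbf v_q$ with $q\le N$ is Gaussian with mean $\frac{2N-q+1}{2N}\mathbf v$ and covariance at most $N\mathbf I$. Hence, whp for all $q\le N$,
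$$\langle\mathbf v_q,\mathbf w\rangle\ge\tfrac12\langle\mathbf v,\mathbf w\rangle-C\sqrt{Nn\ell}.$$

Without conditioning on $\mathbf v$, the vector $\mathbf v_q$ is independent of the columns in $I\cup F_{q-1}$. The $\chi^2$ bound, (4), and (12) therefore give
$$|\langle\mathbf v_q,P_{M_q}\mathbf w\rangle|\le\|P_{I\cup F_{q-1}}\mathbf v_q\|\,\|P_{M_q}\mathbf w\|=O(k\sqrt N).$$
Since $\ell=o(L^2)$ and $k\le L/b=o(L\sqrt n)$, we obtain $\langle\mathbf v_q,\mathbf r_{M_q}\rangle\ge cL\sqrt{Nn}$.

Given $\mathbf v$, $\mathbf X_I$, and $\mathbf g_1,\dots,\mathbf g_{q-1}$, the residual $\mathbf r_{M_q}$ is fixed. The vector $\mathbf g_q$ is then Gaussian with mean $\mathbf v_q/(2N-q+1)$ and covariance at most $\mathbf I$. Also $\|P_U\mathbf z_q\|\le3\kappa$. Thus, whp for all $q\le N$,
$$\frac{\langle\mathbf z_q,\mathbf r_{M_q}\rangle}{\|\mathbf r_{M_q}\|}\ge\frac{cL}{\sqrt N}-C\sqrt\ell\gg\sqrt\ell .$$
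By Steps 1 and 2, the model on reaching $j$ is $I\cup F_Q$, whichever $Q\le N$ we choose.

*Step 3: some $Q$ masks $j$.* Let $\mathbf a_q$ and $\mathbf c_q$ be the normalized residuals of $\mathbf x_j$ and $\mathbf y$ on the model $I\cup F_q$. Their inner product $\varrho_q$ is the partial correlation. The residual of $\mathbf y$ equals that of $b\mathbf x_j+\boldsymbol\varepsilon$. By (4) and $b\to0$, uniformly in $0\le q\le N$,
$$\|\mathbf a_q-\mathbf e_1\|+\|\mathbf c_q-\mathbf e_2\|=o(1).$$
In particular, $\varrho_q=o(1)$.

For a null column $\mathbf z$ outside $F_q$, the Gaussian vector $P_U^\perp\mathbf z$ is conditionally independent of $(\mathbf a_q,\mathbf c_q)$. Whp, all null columns have $\|P_U\mathbf z\|=O(\sqrt\ell)$. A union bound over $q$ and $\mathbf z$ gives
$$\langle\mathbf z,\mathbf a_q\rangle=\langle\mathbf z,\mathbf e_1\rangle+o(\sqrt\ell),\qquad \langle\mathbf z,\mathbf c_q\rangle=\langle\mathbf z,\mathbf e_2\rangle+o(\sqrt\ell). \tag{14}$$

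Let $\pi_1$ and $\pi_2$ be the partial correlations of $\mathbf z_{q+1}$ with $\mathbf x_j$ and with $\mathbf y$, given $I\cup F_q$. By (14), both lie between $(1-o(1))\kappa/\sqrt n$ and $(2+o(1))\kappa/\sqrt n$. The usual recursion
$$\varrho_{q+1}=\frac{\varrho_q-\pi_1\pi_2}{\sqrt{(1-\pi_1^2)(1-\pi_2^2)}}$$
then gives
$$(1-o(1))\kappa^2/n\le\varrho_q-\varrho_{q+1}\le(4+o(1))\kappa^2/n .$$

Initially, $\varrho_0=(1+o_P(1))b+O_P(n^{-1/2})=(1+o_P(1))b$. Since $N\kappa^2/n\ge2b$, whp the sequence changes sign. Take $Q$ at the sign change. Then
$$|t_j(I\cup F_Q)|\le\sqrt n\,|\varrho_Q|\le5\kappa^2/\sqrt n=o(\sqrt\ell),$$
so $j$ is discarded.

*Step 4: the model never changes again.* Whp, every null column has $|\langle\mathbf z,\mathbf e_2\rangle|\le\sqrt{2\ell}$. By (14), every null variable outside $F_Q$ has $t^2\le(2+o(1))\ell<\lambda_-$ against $I\cup F_Q$. All remaining candidates are therefore discarded, in this pass and in every later one. □

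## 7 DISCUSSION

On independent Gaussian predictors, streamwise regression succeeds under any ordering fixed in advance. Near-orthogonality of the columns does not by itself explain this success. Under (2) and a strict rule, a guarantee for all orderings extends down to coefficients of size $\|\beta\|_1/\sqrt{2\pi n}$ for one pass. For full recovery with any number of passes, the limit is of order $\|\beta\|_1^2/n$. In practice, shuffling the stream once restores the fixed-order behavior of Section 2.2.

Our upper bounds rely on a strict threshold to limit false selections. For $\alpha$-investing with levels capped at $\alpha$, we prove only the lower bound of Theorem 2, and its worst-order loss may be larger. The results do not cover procedures that delete variables, or those that begin with thresholds much larger than $\log p$, such as that of Johnson, Stine, and Foster (2015). The critical regime $b\asymp\|\beta\|_1^2/n$ of Theorem 3 remains open.
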